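# The Price of Momentum in Sparse Over-parameterization: A Sharp Corruption Threshold for Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse over-parameterization (SOP) protects a model from corrupted labels by learning the corruption in the form $u\odot u-v\odot v$. For a linear model with $N$ samples, rank $r$ and coherence $\mu$, Liu, Zhu, Qu and You showed that gradient flow corrects $k$ labels if $k^2<n/4$, where $n=N/(\mu r)$. They left the extension to momentum open. For gradient flow the square in their condition is an artifact of the proof. We show that with momentum it cannot be removed. For integers with $2k<n<k^2$ and momentum close enough to one, we construct data that $\ell_1$ minimization corrects exactly, but on which heavy-ball SOP from small initialization makes a permanent error. More generally, we show that the worst-case threshold solves
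$$k^2\tanh\frac{\Lambda}{4k}=\frac{N}{\mu r},$$
up to a factor $1+o(1)$ as $n,\Lambda\to\infty$. Here $\Lambda$ is the logarithmic range of corruption sizes on which momentum accelerates learning. The lower bound applies to the usual discrete algorithm. The matching recovery guarantee holds for vanishing initialization, under a step-size condition and an arbitrarily small random jitter of the momentum parameter.

## 1 Introduction

A model with more parameters than samples can fit wrong labels as readily as right ones, so its robustness depends on how it is trained. The SOP method of Liu et al. [1] exploits this dependence. It gives each sample two extra parameters, starts them near zero, and relies on the optimizer to enlarge only those attached to corrupted labels. For linear observations $y=J\theta_\star+s_\star$ with a $k$-sparse corruption $s_\star$, the training problem is
$$\min_{\theta,u,v}\ \tfrac12\|J\theta+u\odot u-v\odot v-y\|_2^2. \tag{1}$$
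Let $\gamma$ be the initialization scale, and let the learning rate of $(u,v)$ be $\alpha=\log(1/\gamma)/(2\lambda)$ times that of $\theta$. By [1, Proposition 3.3], the limit of gradient flow as $\gamma\to0$, if it exists, solves
$$\min_{\theta,s}\ \tfrac12\|\theta\|_2^2+\lambda\|s\|_1\quad\text{s.t.}\quad y=J\theta+s. \tag{2}$$
By [1, Proposition 3.5], this program returns $(\theta_\star,s_\star)$ for large $\lambda$ if $k^2<n/4$, where $n=N/(\mu r)$.

Two improvements suggest themselves. The first is to replace $k^2$ by $k$, since a standard argument shows that (2) already works for $2k<n$ (see Section 4.2). The second is to allow momentum. This is proposed in [1, Section 4.4], on the evidence that momentum leaves the implicit bias unchanged in some other models [5].

**Overview of our results and contribution.** We show that the two improvements conflict, and we determine the trade-off between them.

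Under gradient flow, a small noise variable grows at a rate proportional to its residual. Under strong momentum, the rate is the square root of the residual. Small corruptions are then found sooner. But a corruption that has not yet been found induces small residuals on the clean samples, and momentum amplifies these too. If the corruptions have many different sizes, the effects accumulate until clean labels are treated as noise.

- *Lower bound.* For momentum $\beta$ close to one, large $n$ and any fixed learning rates, $O(\sqrt n+n/\log\frac1{1-\beta})$ suitably scaled corruptions defeat SOP from small initialization. As $\beta\to1$, any $k>\sqrt n$ suffices. So the condition of [1] is within a factor of two in $k$ of the best that can hold for every momentum.
- *Matching guarantee.* Under a step-size condition and a small jitter of $\beta$, we prove recovery for every incoherent design, asymptotically up to the threshold of the lower bound. In this setting, the condition of [1] is sufficient for every $\beta\in[1/2,1)$ once $n$ exceeds an absolute constant.

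## 2 Sparse Over-parameterization with Momentum

This section specifies the algorithm and the data on which it fails.

### 2.1 Details of the Algorithm

Write $s_t=u_t\odot u_t-v_t\odot v_t$ and $\boldsymbol r_t=J\theta_t+s_t-y$. The heavy-ball method [10] for (1) is
$$\begin{aligned}
\theta_{t+1}&=\theta_t-\tau J^\top \boldsymbol r_t+\beta_t(\theta_t-\theta_{t-1}),\\
u_{t+1}&=u_t-2\alpha\tau\,u_t\odot \boldsymbol r_t+\beta_t(u_t-u_{t-1}),\\
v_{t+1}&=v_t+2\alpha\tau\,v_t\odot \boldsymbol r_t+\beta_t(v_t-v_{t-1}).
\end{aligned}\tag{3}$$
It starts at rest from $(0,\gamma\mathbf 1,\gamma\mathbf 1)$. Throughout,
$$\beta\in[1/2,1),\qquad b=1-\beta,\qquad \beta_t\in[\beta-\zeta,\beta].$$
The usual method has $\beta_t\equiv\beta$. We say that the method has *jitter $\zeta>0$* if the $\beta_t$ are independent and uniform on $[\beta-\zeta,\beta]$.

Two numbers describe the corruption. Its *dynamic range* $R$ is the ratio of its largest to its smallest nonzero magnitude. Its *inertia* is
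$$\kappa=\frac{2\alpha\tau\|s_\star\|_\infty}{(1-\beta)^2}.$$
Gradient flow corresponds to $\kappa\to0$.

### 2.2 A Hard Instance

Take positive integers with $2k<n$, $rn\le N$ and $r\le p$. Choose $r$ disjoint blocks of $n$ samples. The first $r$ columns of $J_\sigma\in\mathbb R^{N\times p}$ are $\sigma>0$ times the indicators of these blocks, and the other columns are zero. This matrix has rank $r$ and coherence $N/(rn)$. For $r=1$ and $N=n$, the task is to estimate one constant from $N$ copies.

Let $\theta_\star=0$. Given a large $\Lambda$ and $\kappa\ge e^\Lambda$, put
$$q=\max\{1,\lfloor k/\Lambda^2\rfloor\},\qquad m=\lfloor k/q\rfloor,\qquad \Lambda'=\Lambda-5\log\Lambda,\qquad a_j=\kappa b^2e^{-(j-1)\Lambda'/m}. \tag{4}$$
For each $j=1,\dots,m$, corrupt a separate group of $q$ samples in the first block by $a_j/(2\alpha\tau)$. The resulting $s_\star$ is $k$-sparse, with inertia $\kappa$ and dynamic range at most $e^\Lambda$.

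Since $2k<n$, we have $\|y-J_\sigma\theta\|_1\ge\|y\|_1$ for all $\theta$. Hence $(\theta_\star,s_\star)$ is the unique solution of (2) for every $\lambda>0$.

## 3 Sharp Thresholds with Linear Models

We state the main result first, followed by non-asymptotic conditions for failure and for recovery. The proofs of the two propositions are in the appendices.

### 3.1 Problem Setup & Main Result

Let $y=J\theta_\star+s_\star$, where $J\in\mathbb R^{N\times p}$ has rank $r$. As in [1], $\theta_\star$ is the minimum-norm parameter, so it lies in the row space of $J$. Let $P$ be the orthogonal projector onto the column space. The coherence is $\mu=\frac Nr\max_iP_{ii}$. Define
$$n=\frac N{\mu r},\qquad \Psi=\Psi(k,\Lambda)=\frac{k^2}{n}\tanh\frac{\Lambda}{4k}.$$
The recovery guarantee uses the step-size condition
$$2\tau\|J\|^2\le b,\qquad 2\alpha\tau\big(\|y\|_2+\|s_\star\|_\infty\big)\le b/1000. \tag{5}$$

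**Theorem 3.1 (Main result).** *Fix $\delta\in(0,1)$, and let $\Lambda$ and the integer $n$ be sufficiently large in terms of $\delta$. Let $k_\star$ solve $\Psi(k_\star,\Lambda)=1$. Consider instances with $N/(\mu r)=n$ and at most $k$ corruptions that satisfy (5) and $\min\{\kappa,R\}\le e^\Lambda$.*

1. *If $k\le(1-\delta)k_\star$, then on every such instance, (3) with any sufficiently small jitter recovers $(\theta_\star,s_\star)$ in probability as $\gamma\to0$.*
2. *If $k\ge(1+\delta)k_\star$, then for every $\beta$ close enough to one and all $\alpha,\tau>0$, there is such an instance on which*
$$\liminf_{\gamma\to0}\ \liminf_{t\to\infty}\|\theta_t-\theta_\star\|_2>0,$$
*both without jitter and with any sufficiently small jitter.*

The threshold satisfies $k_\star=\Theta(\sqrt n+n/\Lambda)$. More precisely,
$$k_\star\sim\frac{4N}{\mu r\Lambda}\quad(1\ll\Lambda\ll\sqrt n),\qquad\qquad k_\star\sim\sqrt{\frac N{\mu r}}\quad(\Lambda\gg\sqrt n).$$

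The proof has two parts.

- Section 3.2 shows that geometrically decreasing corruptions activate the clean noise variables, and that the resulting error persists.
- Section 3.3 shows that no other design or choice of corruptions is asymptotically worse.

### 3.2 Growth Rates & Failure of Implicit Regularization

**A heuristic calculation.** Consider a small noise variable driven by a constant rescaled residual $x=2\alpha\tau|\boldsymbol r_i|$ of the sign that makes it grow. It grows like $e^{g(x)t}$, where $g=g(x)\ge0$ solves
$$x=(e^g-1)(1-\beta e^{-g}). \tag{6}$$
We have $g(x)\approx x/b$ for $x\ll b^2$, and $g(x)\approx\sqrt x$ for $b^2\ll x\ll1$.

Measure time in units of $\log(1/\gamma)$. A corruption of rescaled size $a$ is found at time $1/g(a)$. Until then it puts a residual of about $a/n$ on the clean samples. This supplies a fraction $g(a/n)/g(a)$ of the growth needed to activate their variables. The fraction is $1/n$ in the linear regime and $1/\sqrt n$ in the square-root regime. For well-separated sizes, the fractions add up.

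The following result makes this calculation rigorous.

**Proposition 3.2 (Failure).** *There is an absolute constant $C_0$ with the following property. In the instance of Section 2.2, fix the product $\alpha\tau>0$ and suppose that*
$$\Lambda\ge C_0,\qquad e^\Lambda\le\kappa\le b^{-1/3},\qquad \Psi(k,\Lambda)\ge1+C_0\frac{\log\Lambda}{\Lambda}.$$
*Then there are positive constants $\zeta_0,\omega_0,\Omega,\gamma_0,\delta_0$, depending only on $(n,k,\Lambda,\kappa,\beta,\alpha\tau)$, such that the following holds. If $\gamma\le\gamma_0$ and*
$$\Omega/\log(1/\gamma)\le\tau\sigma^2\le\omega_0, \tag{7}$$
*then for every sequence $\beta_t\in[\beta-\zeta_0,\beta]$ and all sufficiently large $t$,*
$$\|J_\sigma(\theta_t-\theta_\star)\|_\infty\ge e^{-\Lambda}\|s_\star\|_\infty,$$
*and $(s_t)_i\le-\delta_0$ for every clean sample $i$ in the first block.*

Condition (7) covers two regimes.

- The rates $\alpha,\tau$ are arbitrary and fixed, $\sigma$ is a small constant, and $\gamma\to0$.
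- The design has $\sigma=1$, the ratio is $\alpha=\log(1/\gamma)/(2\lambda)$ as in [1], and $\tau\to0$ with $\alpha\tau$ fixed. Failure then occurs for every sufficiently large $\lambda$.

Since $\Psi\to k^2/n$ as $\Lambda\to\infty$, the proposition applies whenever $2k<n<k^2$ and $\beta$ is close enough to one. For example, three corrupted labels out of seven suffice.

**Acceleration versus robustness.** One can try to avoid the failure by lowering the learning rates or the momentum. The next result shows that this gives up the square-root speed-up.

**Corollary 3.3.** *Let $n,k$ be integers with $2\sqrt n\le k<n/2$, and fix $(\alpha,\tau,\beta)$ with $2\alpha\tau\le1$. Suppose that the usual heavy-ball method recovers $\theta_\star$ as $\gamma\to0$ on every instance with $N/(\mu r)=n$, at most $k$ corruptions and $\|s_\star\|_\infty\le1$. Then, for an absolute constant $C$, the growth rate at a residual of size $\epsilon>0$ satisfies*
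$$g(2\alpha\tau\epsilon)\le e^{Cn/k}\epsilon.$$

*Proof.* Put $\kappa=\min\{2\alpha\tau/b^2,b^{-1/3}\}$ and $\Lambda=\log\kappa$. Suppose that $\Lambda\ge C'n/k$ for a large absolute constant $C'$. Since $\tanh z\ge\frac34\min\{z,1\}$, we get $\Psi\ge3$. Proposition 3.2 then gives a failing instance with $\|s_\star\|_\infty\le1$, a contradiction. Therefore
$$2\alpha\tau/b\le\min\{2\alpha\tau/b^2,1/b\}\le e^{3C'n/k}.$$
Finally, (6) gives $g(x)\le x/b$. ∎

### 3.3 Exact Recovery below the Threshold

**Proposition 3.4 (Recovery).** *Let $J$ be any design, and let $s_\star\ne0$ be $k$-sparse with $\min\{\kappa,R\}\le e^\Lambda$ for some $\Lambda\ge0$. Assume (5) and*
$$\sqrt{\Psi(k,\Lambda)}+140\sqrt{k/n}<1. \tag{8}$$
*Then there are $\zeta_0,T>0$, independent of $\gamma$, such that for every jitter $\zeta\in(0,\zeta_0]$,*
$$\sup_{t\ge T\log(1/\gamma)}\big(\|\theta_t-\theta_\star\|_2+\|s_t-s_\star\|_2\big)\to0\quad\text{in probability as }\gamma\to0.$$

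If $k^2<n/4$, then $\Psi<1/4$ for every $\Lambda$. So the condition of [1] implies (8) when $n$ exceeds an absolute constant. If either $\kappa$ or $R$ is bounded, then (8) allows $k$ proportional to $n$.

*Proof of Theorem 3.1.* The function $\Psi(k,\Lambda)/k$ is increasing in $k$, and $k_\star/n\to0$ as $n,\Lambda\to\infty$. In case 1 we therefore have $\Psi\le1-\delta$, and (8) holds.

In case 2, apply Proposition 3.2 with $\kappa=e^\Lambda$ and sparsity $k'=\lceil(1+\delta)k_\star\rceil<n/2$, for which $\Psi\ge1+\delta$. The instance satisfies (5) if $\sigma$ is small and $b\le1/(2000\kappa\sqrt{k'})$. ∎

## 4 Related Work and Discussion

### 4.1 Prior Arts on Implicit Regularization with Momentum

The sparse bias of $u\odot u-v\odot v$ is analyzed in [3, 4], and its use with unequal learning rates for robust recovery comes from [2]. Berthier [9] and Pesme and Flammarion [8] describe how gradient flow activates coordinates successively on the time scale $\log(1/\gamma)$. We adopt their viewpoint.

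The closest work on momentum is by Papazov, Pesme and Flammarion [6]. They identify $\tau/(1-\beta)^2$ as the governing parameter, and our $\kappa$ is a dimensionless version of it. They describe the limit of the momentum flow on diagonal networks through a trajectory-dependent regularizer, and show that small values of the parameter help sparse recovery. Their explicit sufficient range for it shrinks to zero with the initialization. Lyu et al. [7] obtain another trajectory-dependent description from a higher-order continuous model. Our results concern the discrete iteration with $\kappa$ fixed as $\gamma\to0$, and give a recovery threshold in terms of the data alone.

Several of our tools are classical: the heavy-ball energy [14], the summation argument for inertial recursions [15], and the entropy potential of the quadratic parameterization [4].

### 4.2 Relationship to Existing Work on Sparse Corruptions

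Since $|P_{ij}|\le1/n$, every $f$ in the column space of $J$ satisfies $\|f\|_\infty\le\|f\|_1/n$. This gives the null space property used in [1] as soon as $2k<n$. The argument is the one behind Logan's phenomenon [11]; see [12] for sharp bounds on $\ell_1$ regression in terms of the design.

Square-root bottlenecks are familiar in coherence-based sparse recovery [13], where they reflect the limited information that coherence gives about a matrix. The one here is caused by the optimizer, since the convex program succeeds on the same data.

### 4.3 Limitations and Future Directions

**Size of the effect.** The counterexample applies momentum to the noise variables, needs $\beta$ very close to one, and uses corruptions of widely varying size. The error that we prove is $e^{-\Lambda}$ times the largest corruption. The example limits worst-case guarantees and does not conflict with the classification experiments of [1].

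**Jitter.** Proposition 3.4 uses jitter to keep a noise variable from following its decaying mode for a long time. We have not proved that proposition for exactly constant momentum.

**Other regimes.** We do not determine the sharp constant for bounded $\Lambda$, nor prove recovery for steps larger than (5) allows.

# Appendices

Appendix A collects tools used in both proofs. Appendix B proves Proposition 3.2, and Appendix C proves Proposition 3.4. Products and squares of vectors are entrywise. Times proportional to $\log(1/\gamma)$ are rounded to integers, which changes the sums below by $O(1)$.

## A Energy and Growth Estimates

### A.1 Rescaling and Energy

Set
$$U=\sqrt{2\alpha\tau}\,u,\quad V=\sqrt{2\alpha\tau}\,v,\quad \vartheta=\alpha\sqrt{2\tau}\,(\theta-\theta_\star),\quad G=\sqrt{2\tau}\,J,\quad a=2\alpha\tau s_\star.$$
The rescaled prediction error is $f=G\vartheta$, and the rescaled negative residual is $x=a-f-U^2+V^2$. The entries of $U$ and $V$ start at $e^{-L}$, where $L=\log(1/\gamma)-\frac12\log(2\alpha\tau)$.

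For a sequence $X_t$, write $\Delta X_t=X_t-X_{t-1}$ and $\mathcal DX_t=\Delta X_{t+1}-\beta_t\Delta X_t$. With $w=(\vartheta,U,V)$ and $F(w)=\frac14\|x\|_2^2$, iteration (3) becomes $\mathcal Dw=-\nabla F(w)$, that is,
$$\mathcal D\vartheta=\tfrac12G^\top x,\qquad \mathcal DU=xU,\qquad \mathcal DV=-xV.$$

We use two elementary facts. If $\mathcal DX_t\le\xi_t$ on $[t_0,t_1)$ with $\xi_t\ge0$, then summing a geometric series gives
$$X_{t_1}\le X_{t_0}+b^{-1}\Big(|\Delta X_{t_0}|+\sum_{t_0\le t<t_1}\xi_t\Big). \tag{A.1}$$
If $\phi$ has bounded Hessian on a convex set containing $w_{t-1},w_t,w_{t+1}$, then Taylor's formula gives
$$\mathcal D\phi(w)_t=\nabla\phi(w_t)\cdot\mathcal Dw_t+O\big(\|\Delta w_t\|^2+\|\Delta w_{t+1}\|^2\big). \tag{A.2}$$

Let $\mathcal R$ be the convex set on which $\|f\|_\infty$ and all $U_i^2+V_i^2$ are at most $b/16$. Define $\mathcal R_0$ in the same way with $b/256$. Put $H_t=F(w_t)+\frac\beta2\|\Delta w_t\|^2$.

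**Lemma A.1.** *Suppose that $\|G\|^2\le b$ and $\|a\|_\infty\le b/256$.*

*(i) If $w_0,\dots,w_{t_1}\in\mathcal R$, then $H_{t+1}\le H_t-\frac b2\|\Delta w_{t+1}\|^2$ for $t<t_1$. Each of the sums*
$$\sum_{t\le t_1}\|\Delta w_t\|^2,\qquad \sum_{t\le t_1}\|\Delta x_t\|^2,\qquad \sum_{t<t_1}\|\nabla F(w_t)\|^2$$
*is at most $8H_0/b$.*

*(ii) If $w_{t-1},w_t\in\mathcal R_0$ and $\|GG^\top x_t\|_\infty\le b/16$, then $w_{t+1}\in\mathcal R$.*

*Proof.* On $\mathcal R$, the Jacobian of $x$ has squared norm
$$\|GG^\top+4\operatorname{diag}(U^2+V^2)\|\le5b/4<1,$$
and $\|x\|_\infty\le3b/16$. Hence $\nabla^2F\preceq(5b/8+3b/16)I\preceq bI$, and
$$F(w_{t+1})\le F(w_t)-(\Delta w_{t+1}-\beta_t\Delta w_t)\cdot\Delta w_{t+1}+\tfrac b2\|\Delta w_{t+1}\|^2.$$
Bounding the cross term by $\frac\beta2(\|\Delta w_t\|^2+\|\Delta w_{t+1}\|^2)$ gives the decrease of $H$. The bounds on the sums follow, using $\|\nabla F(w_t)\|\le\|\Delta w_t\|+\|\Delta w_{t+1}\|$.

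For (ii), each new pair $(U_i,V_i)$ has norm at most $4\sqrt{b/256}$, and $\|f_{t+1}\|_\infty\le3b/256+b/32$. ∎

### A.2 Growth of a Noise Variable

The right side of (6) equals $4\sinh^2(g/2)+b(1-e^{-g})$. It is convex and increasing in $g\ge0$. Thus $g$ is concave, increasing and subadditive, with $g(0)=0$. For $0\le x\le b$,
$$\max\{g^2,bg\}\le x\le g^2+2bg,\qquad\text{and hence}\qquad \sqrt x-b\le g(x)\le\min\{\sqrt x,x/b\}. \tag{A.3}$$
The lower bounds on $x$ follow from its two expressions. For the upper bound, use $4\sinh^2(g/2)\le g^2+g^4$ and $g^4\le gx\le gb$, both valid because $g\le\sqrt x\le1$.

Define
$$\underline g(\xi)=g(\xi)\quad(\xi\ge0),\qquad\qquad \underline g(\xi)=-\min\{16|\xi|/b,\,2b\}\quad(\xi<0).$$
This function is nondecreasing and Lipschitz. Write $\xi^+=\max\{\xi,0\}$.

**Lemma A.2.** *Given $\beta$ and $K,T,\eta>0$, there is $\zeta_0>0$ such that the following holds for $\zeta\le\zeta_0$. Let $\mathcal Dz_t=\xi_tz_t$ for $t<\bar t$, where $\bar t\le TL$, $|\xi_t|\le b$ and $\sum_{0<t<\bar t}(\Delta\xi_t)^2\le K$. Put $Z_t=(z_t,\Delta z_t)$, with a deterministic $Z_0\ne0$.*

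*(a) For large $L$, every sequence $\beta_t$ and all $t_1\le\bar t$,*
$$\log\frac{\|Z_{t_1}\|}{\|Z_0\|}\le\sum_{t<t_1}g(\xi_t^+)+\eta L.$$

*(b) Suppose that the method has jitter $\zeta>0$, and that $\xi_t$ and the event $\{t<\bar t\}$ are determined by $\beta_0,\dots,\beta_{t-1}$. With probability tending to one as $L\to\infty$, for all $t_0\le t_1\le\bar t$,*
$$\log\frac{\|Z_{t_1}\|}{\|Z_{t_0}\|}\ge\sum_{t_0\le t<t_1}\underline g(\xi_t)-\eta L.$$

*(c) For every sequence $\beta_t$, if $z_{t_0}>0$, $\Delta z_{t_0}\ge0$ and $\xi_t\ge\xi\ge0$ for the next $M$ steps, then $z$ is nondecreasing during these steps and*
$$z_{t_0+M}\ge b\,e^{M(g(\xi)-\eta)}z_{t_0}.$$

*Proof.* We have $Z_{t+1}=A(\xi_t,\beta_t)Z_t$, where
$$A(\xi,\beta')=\begin{pmatrix}1+\xi&\beta'\\ \xi&\beta'\end{pmatrix},\qquad\det A=\beta'.$$
Take $\zeta_0$ small enough that $\beta-\zeta_0\ge e^{-2b}$. These matrices and their inverses are then uniformly bounded. Put $\eta'=\eta/(10(T+1))$. We first study products $\Pi_M=A(\xi,\beta_M)\cdots A(\xi,\beta_1)$ with $\xi$ frozen. All bounds are uniform in $|\xi|\le b$.

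*Upper bound.* The spectral radius of $A(\xi,\beta)$ is at most $e^{g(\xi^+)}$. Its Schur form gives $\|A(\xi,\beta)^M\|\le CMe^{Mg(\xi^+)}$. Apply this at one large length, and use continuity in the $\beta_t$ and submultiplicativity. For small $\zeta_0$ we obtain
$$\|\Pi_M\|\le Ce^{M(g(\xi^+)+2\eta')}\quad\text{for all }M. \tag{A.4}$$

*Lower bound from rest.* We claim that for some $c>0$ and every sequence $\beta_t$,
$$\|\Pi_M(1,0)^\top\|\ge c\,e^{M(\underline g(\xi)-2\eta')}. \tag{A.5}$$

- **Case 1: $\xi\ge0$.** The entries of $A$ are nonnegative and nondecreasing in both arguments, so we may compare with constant momentum $\beta-\zeta$. Its characteristic roots satisfy $0<\rho_-\le\beta$ and, for small $\zeta_0$, $\log\rho_+\ge g(\xi)-\eta'$. Its solution satisfies $z_M-\rho_-z_{M-1}=(1-\rho_-)\rho_+^M$, so $z_M\ge b\rho_+^M$. The same comparison proves (c).
- **Case 2: $-b^2/8\le\xi<0$.** Put $\rho=2|\xi|/b\le b/4$. If $0\le-\Delta z_t\le\rho z_t$, then $0\le-\Delta z_{t+1}\le\rho(1-b/2)z_t$ and $z_{t+1}\ge(1-\rho)z_t$. So the condition persists, and $z_M\ge e^{-4M|\xi|/b}$.
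- **Case 3: $\xi<-b^2/8$.** The smallest singular value of $\Pi_M$ is $\det\Pi_M/\|\Pi_M\|$. By (A.4), it is at least $ce^{-M(2b+2\eta')}$.

*Lower bound from any state.* Fix a unit vector $Z=(z,d)$ and the values $\beta_3,\dots,\beta_M$. Then $\Pi_MZ$ is affine in each of $\beta_1$ and $\beta_2$. We evaluate it at two values outside the jitter interval.

For some $\beta_1^*\in\{0,1\}$, the number $z'=(1+\xi)z+\beta_1^*d$ has modulus at least $1/3$. At $(\beta_1,\beta_2)=(\beta_1^*,0)$,
$$\Pi_MZ=z'\,A(\xi,\beta_M)\cdots A(\xi,\beta_3)A(\xi,\beta)(1,0)^\top,$$
and (A.5) bounds this vector from below.

If $\varphi$ is a real affine function, $\beta^*\in[0,1]$, and $\beta'$ is uniform on $[\beta-\zeta,\beta]$, then
$$\mathbb E\log|\varphi(\beta')|\ge\log|\varphi(\beta^*)|-C_\zeta.$$
Indeed, $\mathbb E\log|\beta'-h|\ge\log(1+|h|)-C_\zeta$ for every real $h$. Project $\Pi_MZ$ onto the direction of its value at $(\beta_1^*,0)$. Applying the inequality to $\beta_2$ and then to $\beta_1$ gives
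$$\mathbb E\log\|\Pi_MZ\|\ge M(\underline g(\xi)-2\eta')-C'_\zeta. \tag{A.6}$$

*Varying coefficients.* Divide time into blocks of a fixed length $M$. Choose $M$ so that $M\eta'$ exceeds $\log C$ in (A.4) and, for part (b), $C'_\zeta$ in (A.6). In each block, freeze $\xi_t$ at its initial value.

If $\xi_t$ varies by at most a small enough $\delta'$ in a block, freezing changes the logarithmic growth and the corresponding sum of rates by at most $M\eta'$ in total. By Cauchy–Schwarz, at most $KM/\delta'^2$ blocks have larger variation. These blocks and the incomplete end blocks contribute $O(1)$. Now (A.4) gives (a).

For (b), consider the blocks that start before $\bar t$. Their frozen logarithmic growths are bounded, and their conditional means given the past satisfy (A.6). By Azuma's maximal inequality, all partial sums of their deviations from these means are at most $L^{2/3}$ in modulus, with probability tending to one. This proves (b). ∎

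## B Proof of Proposition 3.2

Samples outside the first block have zero residual and never move. In this appendix, $f$ denotes the common scalar prediction on the first block. With $\omega=\tau\sigma^2$,
$$\mathcal Df=\omega\sum_{i=1}^nx_i.$$
Samples in one group have identical trajectories. We use the subscript $j$ for the $j$th corrupted group and $\mathrm c$ for the clean samples, of which there are more than $q$.

### B.1 Choice of Constants

Put $\ell_j=\frac qn\sum_{l\ge j}a_l$. We will show that $f$ stays essentially above $\ell_j$ up to time about $L/\sqrt{a_j}$.

From $\Psi\ge1$ we get $n\le k\Lambda/4$. Also $q\ge k/(2\Lambda^2)$, so $m\le2\Lambda^2$ and $q/n\ge2/\Lambda^3$. Therefore
$$a_m/2\ge\ell_m\ge2\Lambda^2e^{-\Lambda}a_1\ge2\Lambda^2b^2. \tag{B.1}$$
By (A.3), $g(\ell_j)\ge(1-1/\Lambda)\sqrt{\ell_j}$.

Let $\tilde T_0=0$, $\tilde T_j=a_j^{-1/2}$ and $h=\Lambda'/(2m)$. Summing geometric series gives
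$$\sum_{j=1}^m(\tilde T_j-\tilde T_{j-1})\sqrt{\ell_j}\ \ge\ \sqrt{\frac qn\tanh\frac h2}\,\sum_{i=1}^m\sqrt{1-e^{-2ih}}\ \ge\ \Big(1-\frac1{\Lambda'}\Big)\sqrt{\frac{qm^2}n\tanh\frac{\Lambda'}{4m}}.$$
The second step uses $\sqrt{1-z}\ge1-z$ and $\sum_{i\ge1}e^{-2ih}\le m/\Lambda'$.

The last radicand is at least $(1-O(\log\Lambda/\Lambda))\Psi$. For $q=1$, this follows from $m=k$ and the concavity of $\tanh$. For $q>1$, it follows from $m\ge\Lambda^2-1$, $qm\ge(1-\Lambda^{-2})k$ and $\Psi\le k\Lambda/(4n)$. Thus, for large $C_0$,
$$\sum_j(\tilde T_j-\tilde T_{j-1})g(\ell_j)>1.$$

Choose a small $\delta\in(0,1/10]$, and put $T_0=\delta$ and $T_j=(1-\delta)\tilde T_j$ for $j\ge1$. Then choose small positive $\varepsilon\le\ell_m/20$ and $\eta$ such that
$$\sum_{j=1}^m(T_j-T_{j-1})\big(g(\ell_j-4\varepsilon)-\eta\big)>1,\qquad T_j\sqrt{a_j+3\varepsilon}<1-2\eta\quad(1\le j\le m). \tag{B.2}$$
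Take $\zeta_0$ from Lemma A.2 with $T=T_m$ and $K=8H_0/b$, where $H_0=\frac14\|a\|_2^2$.

Below, $C$ denotes constants independent of $\omega$, $L$ and the sequence $\beta_t$. We take $\omega_0$ small, then $\Omega$ large, and finally $L$ large. In particular, $\|G\|^2=2n\omega$ is small enough for both parts of Lemma A.1.

### B.2 A Barrier for the Prediction

While the iterates lie in $\mathcal R$, the equation for $f$ gives $|\Delta f|\le C\omega$. The next lemma shows that samples with active noise variables move $f$ by only $O(\omega)$, over an interval of any length.

**Lemma B.1.** *Fix $\varepsilon'\in(0,\varepsilon]$ and a smooth $\pi:\mathbb R\to[0,1]$ that equals one for $z^2\le\varepsilon'/2$ and zero for $z^2\ge\varepsilon'$. For each sample choose $z_i\in\{U_i,V_i\}$, and put $Q=\sum_i\pi(z_i)x_i$. Suppose that $w_0,\dots,w_{t_1}\in\mathcal R$.*

*If $Q_t\ge Q_*$ on $[t_0,t_1)$ for some $Q_*\in[0,n]$, then*
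$$f_{t_1}\ge f_{t_0}+\omega Q_*(t_1-t_0)-C\omega.$$
*If instead $Q_t\le0$ on this interval, then $f_{t_1}\le f_{t_0}+C\omega$.*

*Proof.* Let $\phi'(z)=(1-\pi(z))/z$, which is smooth. Put $\tilde f=f-\omega\sum_i\pm\phi(z_i)$, with the plus sign for $U_i$ and the minus sign for $V_i$. By (A.2) and Lemma A.1,
$$\mathcal D\tilde f_t=\omega(Q_t+\xi_t),\qquad\sum_t|\xi_t|\le C.$$
Also $|\tilde f-f|+|\Delta\tilde f|\le C\omega$. Apply (A.1) to $\omega Q_*t-\tilde f_t$ for the first claim and to $\tilde f_t$ for the second. ∎

We use the lemma together with the inequalities
$$\pi(U_i)x_i\ge\pi(U_i)(a_i-f-\varepsilon),\qquad \pi(V_i)x_i\le\pi(V_i)(a_i-f+\varepsilon), \tag{B.3}$$
where $a_i$ is the rescaled corruption of sample $i$. If $Q\ge0$ whenever $f$ is below some level, then $f$ cannot fall from that level to more than $C\omega$ below it. To see this, apply the lemma from the last crossing time. The symmetric statement also holds. We take $\varepsilon'=\varepsilon$ until Step 5.

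### B.3 The Trajectory

**Step 1: for all $t$, we have $w_t\in\mathcal R_0$ and $-2\varepsilon\le f_t\le3a_1$.**

Suppose this holds before time $t$. Then $w_t\in\mathcal R$, so Lemmas A.1 and B.1 apply up to time $t$. With all $z_i=V_i$, we have $Q\le0$ when $f\ge2a_1$. With all $z_i=U_i$, we have $Q\ge0$ when $f\le-\varepsilon$. This proves the bounds on $f_t$.

Each trajectory $(U_i,V_i)$ occurs at least $q$ times, and $H_0\le mqa_1^2/4$. The decrease of $H$ therefore gives
$$|x_i|\le\sqrt m\,a_1,\qquad \sum_{t'\le t}\big((\Delta U_{i,t'})^2+(\Delta V_{i,t'})^2\big)\le\frac{ma_1^2}{2b}.$$
The residual cancels in the equation for the product:
$$\mathcal D(U_iV_i)_t=\Delta U_{i,t+1}\Delta V_{i,t+1}+\beta_t\Delta U_{i,t}\Delta V_{i,t}.$$
By (A.1) and $a_1=\kappa b^2$, we get $|U_iV_i|\le e^{-2L}+m\kappa a_1/2$. Hence
$$U_i^2+V_i^2\le|U_i^2-V_i^2|+2|U_iV_i|\le(4+\sqrt m+m\kappa)a_1+2e^{-2L}\le7m\kappa^2b^2.$$
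Since $b\le\kappa^{-3}$, this is at most $14\Lambda^2e^{-\Lambda}b\le b/256$. The same bound covers $|f_t|\le3a_1$, which closes the induction.

**Step 2: $U_j^2\le\varepsilon/2$ for $t\le T_jL$.**

By Lemma A.1, $|x_jV_j|\le\varepsilon^{3/2}$ at all but $C$ times. At such a time, either $|x_j|\le\varepsilon$ or $V_j^2\le\varepsilon$. In both cases $x_j\le a_j+3\varepsilon$. Lemma A.2(a), (A.3) and (B.2) now give $\log|U_j|\le-\eta L+C$ for $t\le T_jL$.

**Step 3: $f_t\ge\ell_j-3\varepsilon$ for $\delta L\le t\le T_jL$.**

Take all $z_i=U_i$. For $t\le T_jL$, Step 2 gives $\pi(U_l)=1$ for all groups $l\ge j$. By (B.3),
$$Q\ge n(\ell_j-f^+-\varepsilon).$$
This is at least $n\varepsilon$ whenever $f\le\ell_j-2\varepsilon$. By Lemma B.1, $f$ reaches that level within $C/\omega$ steps, and $C/\omega\le\delta L$ by (7). It then stays above $\ell_j-3\varepsilon$ until time $T_jL$.

**Step 4: the clean variables become active.**

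For $t\le\delta L$, all noise variables have modulus at most $4^te^{-L}\le e^{-L/2}$. Thus
$$\mathcal Df=\omega n\big(\ell_1-f+O(e^{-L})\big).$$
The prediction increases from $f_1=\omega n\ell_1$ until it passes $\ell_1/2$. After that, the barrier of Step 3 keeps it above $\ell_1/4$. By (7), we get $f_t\ge e^{-L}$ for $1\le t\le\delta L$. So the coefficient $-x_{\mathrm c}=f+U_{\mathrm c}^2-V_{\mathrm c}^2$ of $V_{\mathrm c}$ is nonnegative for $0\le t\le\delta L$.

Let $t_*$ be the first time at which $V_{\mathrm c}^2>\varepsilon$. For $t<t_*$ in $[T_{j-1}L,T_jL]$, Step 3 gives $-x_{\mathrm c}\ge\ell_j-4\varepsilon$. If $t_*>T_mL$, then Lemma A.2(c) and (B.2) would make $V_{\mathrm c}$ exponentially large in $L$ at time $T_mL$. Hence $\delta L<t_*\le T_mL$. Moreover, $V_{\mathrm c}$ is positive and nondecreasing up to $t_*$.

**Step 5: the error is permanent.**

Write $S=U_{\mathrm c}^2-V_{\mathrm c}^2$, $d_t^2=(\Delta U_{\mathrm c,t})^2+(\Delta V_{\mathrm c,t})^2$ and $\ell=\ell_m/2$. Define
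$$W_t=\tfrac12f_{t-1}S_t+\tfrac14S_t^2+\big(\tfrac\beta2+\tfrac b4\big)d_t^2.$$
The clean pair takes a heavy-ball step on $\frac14(f_t+S)^2$. The calculation in Lemma A.1 gives
$$W_{t+1}\le W_t+\tfrac12\Delta f_t\,S_t-\tfrac b4(d_t^2+d_{t+1}^2). \tag{B.4}$$
The update equations also give $d_t^2+d_{t+1}^2\ge\frac12x_{\mathrm c,t}^2(U_{\mathrm c,t}^2+V_{\mathrm c,t}^2)$. Since $|\Delta f|\le C\omega$ and $|S|\le U_{\mathrm c}^2+V_{\mathrm c}^2$, for small $\omega_0$ we have
$$|x_{\mathrm c,t}|\ge\ell/2\quad\Longrightarrow\quad W_{t+1}\le W_t-\tfrac{b\ell^2}{64}V_{\mathrm c,t}^2. \tag{B.5}$$
This applies throughout $[\delta L,t_*)$. Furthermore, $W_{\delta L}=O(e^{-L})$ and $V_{\mathrm c,t_*-1}^2\ge\varepsilon/9$. Thus $W_{t_*}\le-\delta_1$, where $\delta_1=b\ell^2\varepsilon/1000$.

We prove by induction that $W_t\le-\delta_1$ and $f_t\ge\ell$ for all $t\ge t_*$. Both hold at $t_*$. Suppose they hold on $[t_*,t]$. Since $0<f\le1$ on $[t_*-1,t]$, the definition of $W$ gives $S\le-\delta_1$ on $[t_*,t]$. In particular, $V_{\mathrm c}^2\ge\delta_1$ there.

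Apply Lemma B.1 with $\varepsilon'=\delta_1$, choosing $V_i$ for clean samples and $U_i$ for corrupted ones. The clean terms of $Q$ vanish. By (B.3), the other terms are nonnegative when $f\le a_m-\varepsilon$. Since $f_{t_*}\ge\ell_m-3\varepsilon$ and $a_m-\varepsilon\ge\ell_m$, we obtain
$$f_{t+1}\ge\ell_m-3\varepsilon-C\omega\ge\ell.$$

If $|x_{\mathrm c,t}|\ge\ell/2$ or $d_t\ge\ell/4$, then (B.5) or (B.4) gives $W_{t+1}\le W_t$. Otherwise,
$$W_{t+1}\le\tfrac14(x_{\mathrm c,t}^2-f_t^2)+\tfrac12d_t^2+C\omega\le-\ell^2/8\le-\delta_1.$$
This closes the induction.

By (B.1), for all $t\ge t_*$ we have $f_t\ge e^{-\Lambda}a_1$ and $S_t\le-\delta_1$. Dividing by $2\alpha\tau$ proves Proposition 3.2. ∎

## C Proof of Proposition 3.4

Since $\Psi$ increases with $k$, we may take $k$ to be the exact number of corruptions. After reordering samples, changing signs of rows and exchanging the corresponding $U_i$ and $V_i$, we have
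$$a_1\ge\dots\ge a_k>0,\qquad a_i=0\quad(i>k).$$
Put $\nu=\sqrt{k/n}<1/140$, and define
$$T_j=\frac{1+120\nu}{g(a_j)},\qquad E(s)=\frac1{n-k}\sum_{l:\,T_l\ge s}a_l.$$
We will show that corruption $j$ is found by time $T_jL$, and that $E(t/L)$ essentially bounds the prediction error at most times.

### C.1 The Worst Profile of Corruptions

**Lemma C.1.** *The following bounds hold.*

*(i) $\int_0^\infty|\underline g(-E(s))|\,ds\le104\nu$.*

*(ii) We have $E(s)\le3a_j/8$ for $s\ge4\nu T_j$, and $\int_{4\nu T_j}^{T_j}g(a_j-E(s))\,ds\ge1+108\nu$.*

*(iii) $\int_0^\infty g(E(s))\,ds\le\sqrt\Psi+131\nu$.*

*Proof.* Call $l$ *heavy* if $a_l\ge b^2/\nu^2$, and *light* otherwise. Split $E=E_{\rm heavy}+E_{\rm light}$ accordingly. By (A.3), a heavy index satisfies
$$T_l\le\frac{1+120\nu}{1-\nu}\,a_l^{-1/2}\le\frac{4\nu}b,$$
and a light index satisfies $a_lT_l\le2(\sqrt{a_l}+2b)\le3b/\nu$. Since $k/(n-k)\le2\nu^2$, we get $\int E_{\rm light}/b\le6\nu$. The integral in (i) is thus at most $2b\cdot4\nu/b+16\cdot6\nu=104\nu$.

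For (ii), let $s\le T_j$. If $T_l\ge s$, then $g(a_l)\le(T_j/s)g(a_j)$, so (A.3) gives $a_l\le3(T_j/s)^2a_j$. Hence
$$E(s)\le6\nu^2(T_j/s)^2a_j.$$
Since $E$ is nonincreasing, this proves the first assertion. By concavity, $g(a_j-E)\ge(1-E/a_j)g(a_j)$. The integral is therefore at least $(1+120\nu)(1-6\nu)\ge1+108\nu$.

For (iii), let $1,\dots,k'$ be the heavy indices. Put $\tilde T_0=0$, $\tilde T_j=a_j^{-1/2}$ and $B_j=\sum_{l=j}^{k'}a_l$. Summation by parts gives
$$\sum_{j\le k'}(\tilde T_j^2-\tilde T_{j-1}^2)B_j=k'.$$
By Cauchy–Schwarz, the sum $I=\sum_{j\le k'}(\tilde T_j-\tilde T_{j-1})\sqrt{B_j}$ satisfies
$$I^2\le k'\sum_{j\le k'}\frac{\tilde T_j-\tilde T_{j-1}}{\tilde T_j+\tilde T_{j-1}}\le k\Big(1+\sum_{j=2}^{k'}\tanh\Big(\frac14\log\frac{a_{j-1}}{a_j}\Big)\Big).$$
If there are heavy indices, then $a_1/a_{k'}\le\min\{\kappa,R\}\le e^\Lambda$. Pad the last sum with zeros to $k$ terms and apply Jensen's inequality. This gives
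$$I^2\le k+k^2\tanh\frac\Lambda{4k}=n(\nu^2+\Psi).$$
Finally, $g(E)\le\sqrt{E_{\rm heavy}}+E_{\rm light}/b$. Using $\sqrt\Psi+\nu\le1$, we obtain
$$\int g(E)\le\frac{1+120\nu}{1-\nu}\cdot\frac I{\sqrt{n-k}}+6\nu\le(1+124\nu)(\sqrt\Psi+\nu)+6\nu\le\sqrt\Psi+131\nu.\qquad∎$$

### C.2 The Trajectory

Call all $V_i$, and the $U_i$ with $i>k$, the *spurious* variables. Fix a small $\varepsilon>0$. Constants in $O(\cdot)$ may depend on the instance and on $(\alpha,\tau,\beta)$, but not on $\varepsilon$ or $L$. We always take $L$ large in terms of $\varepsilon$.

Let $t_\dagger$ be the first time at which the squares of the spurious variables sum to more than $\varepsilon$. Put $T'=3/g(a_k)$ and $\bar t=\min\{t_\dagger,\lfloor T'L\rfloor\}$.

**Step 1: $w_t\in\mathcal R_0$ for $t<\bar t$.**

Let $Y=2\alpha\tau\|y\|_2$. While the iterates are in $\mathcal R$, Lemma A.1 gives $\|x\|_2\le Y$. Incoherence gives $n\|f\|_\infty^2\le\|f\|_2^2$. Before $t_\dagger$, it follows that
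$$(n-k)\|f\|_\infty^2\le\sum_{i>k}f_i^2\le(Y+\varepsilon)^2.$$
As $n-k\ge1$, we get $\|f\|_\infty\le Y+\varepsilon$ and $U_i^2+V_i^2\le a_1+2Y+3\varepsilon$. By (5), the iterate lies in $\mathcal R_0$. Lemma A.1(ii) then continues the induction.

Lemma A.2 now applies to every noise variable, with horizon $T'$ and $\eta=\varepsilon$. This determines $\zeta_0$. We work on the event that part (b) holds for $U_1,\dots,U_k$. Its probability tends to one.

**Step 2: the prediction error at most times.**

Call $j\le k$ *pending* if $U_j^2\le\varepsilon$. Call a time *quiet* if $\|Px\|_2\le\varepsilon$ and $|x_jU_j|\le\varepsilon^{3/2}$ for all $j\le k$. By Lemma A.1, the number of other times before $\bar t$ is bounded independently of $L$.

At a quiet time, every non-pending $j\le k$ has $|x_j|\le\varepsilon$. Up to $O(\varepsilon)$, the entries of $f+x=a-U^2+V^2$ are therefore $a_j$ at pending indices, $f_j$ at the other corrupted indices, and zero at clean ones. Since $f=P(f+x)-Px$ and $|P_{ij}|\le1/n$, we obtain
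$$\|f\|_\infty\le\frac1{n-k}\sum_{j\text{ pending}}a_j+O(\varepsilon). \tag{C.1}$$
At a quiet time we also have the following bounds.

- Every $j\le k$ has $x_j\ge-\|f\|_\infty-\varepsilon$.
- Every pending $j$ has $x_j\ge a_j-\|f\|_\infty-\varepsilon$.
- The coefficient $\pm x_i$ of every spurious variable is at most $\|f\|_\infty+\varepsilon$.

**Step 3: each $j$ is pending at only $O(\varepsilon L)$ times in $[T_jL,\bar t)$.**

We argue by induction on $j$, and may assume that $T_jL<\bar t$. By the induction hypothesis and (C.1), all but $O(\varepsilon L)$ times $t<\bar t$ are quiet and satisfy
$$\|f_t\|_\infty\le E(\min\{t/L,T_j\})+O(\varepsilon).$$
Let $Z=(U_j,\Delta U_j)$, so that $\|Z\|\le1$ up to time $\bar t$. Suppose that $j$ is pending throughout $[4\nu T_jL,T_jL]$. Then Lemma A.2(b) and Lemma C.1(i)–(ii) give
$$L^{-1}\log\|Z_{T_jL}\|\ge-1-104\nu+(1+108\nu)-O(\varepsilon)>0,$$
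a contradiction. Hence $\|Z_{t_0}\|\ge\sqrt\varepsilon$ at some time $t_0$ in that interval.

Applying Lemma A.2(b) from $t_0$ gives
$$\sum_{t_0\le t<\bar t}\underline g(x_{j,t})\le O(\varepsilon L).$$
Apart from $O(\varepsilon L)$ bounded terms, each summand is at least $g(a_j/2)$ if $j$ is pending, and at least $-O(\varepsilon)$ otherwise. This proves the claim.

**Step 4: the spurious variables stay small.**

By Step 3 and (C.1), $\|f_t\|_\infty\le E(t/L)+O(\varepsilon)$ at all but $O(\varepsilon L)$ times before $\bar t$. Lemma A.2(a), Lemma C.1(iii) and (8) show that every spurious variable $z$ satisfies
$$L^{-1}\log|z_t|\le-1+\sqrt\Psi+131\nu+O(\varepsilon)\le-\nu\qquad(t\le\bar t).$$
Therefore $\bar t=\lfloor T'L\rfloor<t_\dagger$.

From now on $\varepsilon$ is fixed and $L\to\infty$. Since $T'-T_k\ge1$, at least $L/2$ times in $[T_kL,\bar t)$ have no pending index. By Lemma A.1, one of these times, $t_1$, satisfies
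$$\|\Delta w_{t_1}\|+\|\Delta w_{t_1+1}\|=O(L^{-1/2}).$$
At that time $\nabla F\to0$. Thus $Px\to0$, and $x_j\to0$ for $j\le k$. The spurious variables also tend to zero, so the derivation of (C.1) gives $f\to0$. It follows that $U_j^2\to a_j$ and $H_{t_1}\to0$. Also $\vartheta\to0$, because $\vartheta$ stays in the row space of $J$.

**Step 5: the iterates remain near the truth.**

Define
$$\Phi(w)=\tfrac12\|\vartheta\|^2+\tfrac14\big(\|U\|^2+\|V\|^2\big)-\tfrac14\sum_{j\le k}a_j\Big(1+\log\frac{U_j^2}{a_j}\Big).$$
This function is nonnegative. It vanishes exactly at the $2^k$ points where $\vartheta$ and the spurious variables are zero and $U_j^2=a_j$ for all $j\le k$. Direct differentiation gives
$$\nabla\Phi\cdot(-\nabla F)=\tfrac12\langle x,\ f+U^2-V^2-a\rangle=-\tfrac12\|x\|_2^2\le0.$$

Take a ball of small fixed radius around the zero of $\Phi$ nearest to $w_{t_1}$. Choose the radius so that the closed ball of twice that radius lies in $\mathcal R_0$ and has $U_j\ne0$ for all $j\le k$.

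Up to and including the first exit from the smaller ball, Lemma A.1 applies and gives
$$\sum_{t\ge t_1}\|\Delta w_t\|^2=O(H_{t_1})=o(1).$$
In particular, these iterates lie in the larger ball. By (A.2) and (A.1), they all satisfy
$$\Phi(w_t)\le\Phi(w_{t_1})+O\big(\|\Delta w_{t_1}\|+H_{t_1}\big)=o(1).$$
But $\Phi$ is bounded below by a positive constant between the two balls. So no exit occurs, and $\sup_{t\ge t_1}\Phi(w_t)\to0$. Undoing the rescaling proves Proposition 3.4 with $T=T'+1$. ∎
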